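# A Short Margin-Free Proof of Convergence for SVM-Based Rank Aggregation from Pairwise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajkumar and Agarwal (2014) asked when algorithms that aggregate random pairwise comparisons recover an optimal ranking. Their most general theorem says that SVM-RankAggregation does so under a 'generalized low-noise' condition. Its proof combines an extension of McDiarmid's inequality with a perturbation argument for separating hyperplanes. We give a short, self-contained proof that needs neither. Once every pair has been compared, the columns of the empirical comparison matrix are affinely independent, however noisy the data are. It therefore suffices that each pair's majority vote be correct, which follows from Markov's inequality. The proof yields the original theorem with a smaller sample size that does not depend on the margin.

## 1. Introduction

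Combining pairwise judgments into a single ranking is an old problem in voting theory and statistics. Rajkumar and Agarwal (2014), cited below as RA14, studied it in a model where both the pairs and the outcomes are random. They analyzed four existing algorithms under Bradley-Terry-Luce (BTL) and low-noise (LN) conditions. They then introduced SVM-RankAggregation and proved that it recovers an optimal ranking under a generalized low-noise (GLN) condition, which contains the other two. This result, their Theorem 20, is the subject of the present paper.

The algorithm trains a hard-margin SVM if a certain dataset built from the sample is linearly separable. Otherwise it falls back on a soft-margin SVM with an unspecified parameter. The main task is to show that the first case occurs. RA14 do this by proving that the empirical dataset lies within the margin of its population counterpart. We show that no such approximation is needed: the dataset is separable whenever the empirical majorities form a total order, because a single matrix is invertible.

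| Step | RA14 | This paper |
|---|---|---|
| The labels are correct | Hoeffding's inequality, a seven-case analysis of differences, Kutin's inequality, a bias estimate | Markov's inequality |
| The dataset is separable | Concentration of all columns, then a margin argument | Solve one linear system |
| The output is optimal | Transfer the learned separator to the population dataset | Read off the SVM constraints |

*Figure 1. The three steps in the two proofs of the convergence theorem.*

**Related Work.** The closest work is RA14, whose proof rests on a concentration theorem of Kutin (2002) and is the only earlier proof of the result that we know. Rajkumar et al. (2015) went on to study cyclic preferences. They already describe the guarantees of RA14 in terms of acyclicity, and we claim no priority for the connection between acyclicity and GLN. Reducing exact recovery to the correctness of all empirical majorities is a familiar device, used for example by Korba et al. (2017) for Kemeny medians. Shah and Wainwright (2018) give a direct analysis of ranking by win counts. These last two works concern other estimators, for which the question of separability does not arise.

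Both of our ingredients are classical. The tail bound is the method of Chernoff (1952). The linear algebra is the argument showing that an $n\times n$ tournament matrix has rank at least $n-1$ (see Maybee & Pullman, 1990; de Caen, 1991). Our contribution is to apply that argument to the *empirical* matrix, where it replaces the entire margin analysis.

**Summary and Organization.** Figure 1 compares the proofs. Section 2 describes the model, Section 3 states the one lemma we need, and Section 4 gives the main theorem. Section 5 is an independent complement on the other four algorithms of RA14. Complete proofs follow the references.

## 2. Preliminaries, Notation, and Background

**Setup.** We use the model of RA14. There are $n\ge2$ items and a distribution $\mu$ on unordered pairs of distinct items, which gives $\{i,j\}$ probability $\mu_{ij}=\mu_{ji}$. When $i$ and $j$ are compared, $j$ wins with probability $P_{ij}$. Thus the *preference matrix* $\mathbf P\in[0,1]^{n\times n}$ has $P_{ij}+P_{ji}=1$ for $i\ne j$, and we set $P_{ii}=0$. A sample $S\sim(\mu,\mathbf P)^m$ consists of $m$ independent comparisons, each obtained by drawing a pair from $\mu$ and then its winner from $\mathbf P$.

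In the *comparison matrix* $\widehat{\mathbf P}$, the entry $\widehat P_{ij}$ is the fraction of the comparisons between $i$ and $j$ that $j$ won. It is $0$ if $i=j$ or if the pair does not occur in $S$.

A ranking is a permutation $\sigma$, where $\sigma(i)$ is the position of item $i$. It is *optimal* if it minimizes

$$\mathrm{er}^{\mathrm{PD}}_{\mu,\mathbf P}[\sigma]=\sum_{i\ne j}\mu_{ij}P_{ij}\,\mathbf 1\big(\sigma(i)<\sigma(j)\big). \tag{1}$$

**Notation.** Let

$$\mu_{\min}=\min_{i\ne j}\mu_{ij},\qquad \gamma=\min_{i\ne j}\big|P_{ij}-\tfrac12\big|.$$

We write $\mathbf A_i$ for column $i$ of a matrix $\mathbf A$, $\mathbf I$ for the identity, and $\mathbf J$ for the all-ones matrix. The set $\operatorname{argsort}(\mathbf f)$ consists of the rankings with $\sigma(i)<\sigma(j)$ whenever $f_i>f_j$. We write $i\succ j$ if $P_{ji}>P_{ij}$, and call $\mathbf f\in\mathbb R^n$ *consistent* if $i\succ j$ implies $f_i>f_j$.

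**Background.** The pair $\{i,j\}$ contributes $\mu_{ij}P_{ij}$ to (1) if $i$ comes first, and $\mu_{ij}P_{ji}$ otherwise. Sorting by a consistent vector selects the smaller contribution for every pair. Hence

$$\mathbf f\text{ is consistent}\quad\Longrightarrow\quad\text{every }\sigma\in\operatorname{argsort}(\mathbf f)\text{ is optimal}. \tag{2}$$

## 3. Properties of the Comparison Matrix $\widehat{\mathbf P}$

We need one deterministic property and one probabilistic property.

**Lemma 1.** *Let $\widehat{\mathbf P}$ be the comparison matrix of $S\sim(\mu,\mathbf P)^m$.*

1. *If every pair occurs in $S$, then for each $\mathbf s\in\mathbb R^n$ there is $\boldsymbol\beta\in\mathbb R^n$ such that*
$$\boldsymbol\beta^\top(\widehat{\mathbf P}_i-\widehat{\mathbf P}_j)=s_i-s_j\qquad\text{for all } i,j.$$

2. *If $i\succ j$, then*
$$\Pr\big(\widehat P_{ji}\le\widehat P_{ij}\big)\le\exp\big(-2m\mu_{ij}(P_{ji}-\tfrac12)^2\big).$$

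Part 1 holds because $\widehat{\mathbf P}-\frac12\mathbf J$ is a skew-symmetric matrix minus $\frac12\mathbf I$, and is therefore invertible. For Part 2 we work with the difference of the two win counts, which is a sum of independent variables.

## 4. Generalized Low-Noise (GLN) Condition

**Definition 2 (GLN condition; RA14).** *The matrix $\mathbf P$ satisfies the GLN condition with vector $\boldsymbol\alpha\in\mathbb R^n$ if the scores $s_i=\boldsymbol\alpha^\top\mathbf P_i$ are consistent.*

### 4.1. The SVM-RankAggregation Algorithm

**Definition 3 (Induced dataset; RA14).** *The dataset $S_{\widehat{\mathbf P}}$ has, for each $i<j$, the point $\mathbf v_{ij}=\widehat{\mathbf P}_i-\widehat{\mathbf P}_j$ with label $z_{ij}=\operatorname{sign}(\widehat P_{ji}-\widehat P_{ij})$. It is separable if some $\boldsymbol\beta\in\mathbb R^n$ has $z_{ij}\boldsymbol\beta^\top\mathbf v_{ij}>0$ for all $i<j$.*

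> **Algorithm 1: SVM-RankAggregation (RA14)**
>
> **Input:** $\widehat{\mathbf P}$.
>
> If $S_{\widehat{\mathbf P}}$ is separable, let $\widehat{\boldsymbol\alpha}$ be the hard-margin SVM solution, that is, the shortest vector with $z_{ij}\widehat{\boldsymbol\alpha}^\top\mathbf v_{ij}\ge1$ for all $i<j$.
>
> Otherwise, obtain $\widehat{\boldsymbol\alpha}$ from a soft-margin linear SVM.
>
> Set $\widehat f_i=\widehat{\boldsymbol\alpha}^\top\widehat{\mathbf P}_i$ for each $i$.
>
> **Output:** any $\widehat\sigma\in\operatorname{argsort}(\widehat{\mathbf f})$.

Our analysis is unaffected by the choice of soft-margin parameter or by the treatment of ties.

### 4.2. Convergence of the SVM-RankAggregation Algorithm

**Theorem 4.** *Suppose that $\mathbf P$ satisfies the GLN condition, $\mu_{\min}>0$, and $P_{ij}\ne\frac12$ for all $i,j$. Let $\delta\in(0,1)$. If*

$$m\ \ge\ \frac1{2\gamma^2\mu_{\min}}\ln\Big(\frac{n^2}{2\delta}\Big), \tag{3}$$

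*then SVM-RankAggregation returns an optimal ranking with probability at least $1-\delta$.*

The original theorem follows at once, with its hypotheses and constants unchanged.

**Corollary 5 (Theorem 20 of RA14).** *Let $\mu,\mathbf P,\delta$ be as in Theorem 4, let $\boldsymbol\alpha$ be a vector for which GLN holds, and put $r^{\boldsymbol\alpha}_{\min}=\min_{i\ne j}|\boldsymbol\alpha^\top(\mathbf P_i-\mathbf P_j)|/\|\boldsymbol\alpha\|_2$. If*

$$m\ge\max\left(\frac{2048\,n}{(r^{\boldsymbol\alpha}_{\min}\mu_{\min})^2}\ln\Big(\frac{16n^3}{\delta}\Big),\ \frac{128}{\gamma^2\mu_{\min}^2}\ln\Big(\frac{8n^2}{\delta}\Big),\ B(\mu_{\min})\right), \tag{4}$$

*where $B(x)=3(12/x^2+3)\ln(12/x^2+3)$, then SVM-RankAggregation returns an optimal ranking with probability at least $1-\delta$.*

RA14 (Section 7.4) ask whether the factor $n$ in the first term of (4) can be removed. Theorem 4 removes the whole term. To see the size of the gain, note that the $n$ numbers $\boldsymbol\alpha^\top\mathbf P_i/\|\boldsymbol\alpha\|_2$ lie in an interval of length $\sqrt n$, so $r^{\boldsymbol\alpha}_{\min}\le\sqrt n/(n-1)$. For uniform $\mu$ and fixed $\gamma$ and $\delta$, the bound (4) is therefore $\Omega(n^6\ln n)$, whereas (3) is $O(n^2\ln n)$.

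## 5. BTL and Low-Noise (LN) Conditions

This section is not used for Theorem 4. It shows that standard tools also recover the other convergence bounds of RA14 without Kutin's inequality.

Let $P_{\min}=\min_{i\ne j}P_{ij}$. We associate three score vectors with $\mathbf P$, the first two only when $P_{\min}>0$:

- *Rank centrality* (Negahban et al., 2012) uses the stationary distribution $\boldsymbol\pi$ of the stochastic matrix $\mathbf Q$ with off-diagonal entries $Q_{ij}=P_{ij}/n$.
- *Least squares* (Jiang et al., 2011) uses the minimizer $\boldsymbol\ell$ of $\sum_{i<j}\big(\ell_j-\ell_i-\ln(P_{ij}/P_{ji})\big)^2$, normalized by $\sum_i\ell_i=0$.
- *Borda count* uses $b_i=\frac1n\sum_kP_{ki}$.

The algorithms sort by the analogous vectors $\widehat{\boldsymbol\pi},\widehat{\boldsymbol\ell},\widehat{\mathbf b}$ computed from $\widehat{\mathbf P}$. (The conventions of the first two for zero entries will play no role.) The *BTL-ML* algorithm sorts by a minimizer $\widehat{\boldsymbol\theta}$ of

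$$\sum_{i<j}\Big(\ln(1+e^{\theta_j-\theta_i})-\widehat P_{ij}(\theta_j-\theta_i)\Big).$$

As in RA14, this definition presupposes that a minimizer exists.

**Proposition 6.** *Let $\mu_{\min}>0$ and $\eta,\delta\in(0,1]$. If $m\ge\frac{2}{\eta^2\mu_{\min}}\ln\big(\frac{n^2}{\delta}\big)$, then the following hold together with probability at least $1-\delta$.*

1. *If $\eta\le P_{\min}/2$, then $\|\widehat{\boldsymbol\pi}-\boldsymbol\pi\|_2\le2\eta/P_{\min}$.*
2. *If $\eta\le P_{\min}/2$, then $\|\widehat{\boldsymbol\ell}-\boldsymbol\ell\|_\infty\le4\eta/P_{\min}$.*
3. *$\|\widehat{\mathbf b}-\mathbf b\|_\infty\le\eta$.*
4. *Every minimizer $\widehat{\boldsymbol\theta}$ has $\operatorname{argsort}(\widehat{\boldsymbol\theta})=\operatorname{argsort}(\widehat{\mathbf b})$.*

For a target accuracy $\epsilon\le1$, take $\eta=\epsilon P_{\min}/2$, $\epsilon P_{\min}/4$ and $\epsilon$ in Parts 1, 2 and 3 respectively. This gives Theorems 7, 10 and 14 of RA14 with smaller sample sizes; the last is trivial for $\epsilon>1$.

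The BTL condition says that $P_{ij}=w_j/(w_i+w_j)$ for $i\neq j$ and some positive $\mathbf w$. Then $\pi_i\propto w_i$ and $\ell_i=\ln w_i+\text{const}$, so both vectors are consistent. The LN condition says precisely that $\mathbf b$ is consistent. Let $r$ be the smallest nonzero gap in the relevant score vector. Accuracy $\epsilon=\min(1,r/3)$ preserves consistency, so (2) gives the exact recovery results of RA14 as well (their Corollaries 8, 11 and 15 and, by Part 4, their Theorem 16).

## 6. Conclusion

SVM-RankAggregation returns the empirical majority order whenever that relation is a total order. Its convergence under GLN thus reduces to getting each pairwise majority right. This gives a shorter proof and a bound with no margin term. It also shows that maximizing the margin plays no part in the guarantee: any separating vector would give the same ranking.

## Supplementary Material

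The first three proofs below make up the entire proof of the main theorem.

### Proof of Lemma 1

*Part 1.* Put $\mathbf M=\widehat{\mathbf P}-\frac12\mathbf J$. Every pair occurs, so $\widehat{\mathbf P}+\widehat{\mathbf P}^\top=\mathbf J-\mathbf I$, that is, $\mathbf M+\mathbf M^\top=-\mathbf I$. Hence $\mathbf x^\top\mathbf M\mathbf x=-\frac12\|\mathbf x\|_2^2\ne0$ for all $\mathbf x\ne\mathbf 0$, and $\mathbf M$ is invertible. Let $\boldsymbol\beta$ solve $\mathbf M^\top\boldsymbol\beta=\mathbf s$. Then

$$\boldsymbol\beta^\top(\widehat{\mathbf P}_i-\widehat{\mathbf P}_j)=\boldsymbol\beta^\top(\mathbf M_i-\mathbf M_j)=s_i-s_j.$$

*Part 2.* Put $p=P_{ji}>\frac12$. Let $X_k$ be $1$ if the $k$-th comparison is a win of $i$ over $j$, $-1$ if it is a win of $j$ over $i$, and $0$ otherwise. The $X_k$ are i.i.d., and

$$\mathbf E\big[(2p)^{-X_k}\big]=1-\mu_{ij}+\mu_{ij}\big(\tfrac12+2p(1-p)\big)=1-2\mu_{ij}\big(p-\tfrac12\big)^2.$$

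We have $\widehat P_{ji}\le\widehat P_{ij}$ exactly when $\sum_kX_k\le0$; this includes the case where the pair never occurs. Since $2p>1$, Markov's inequality gives

$$\Pr\Big(\sum_kX_k\le0\Big)\le\mathbf E\big[(2p)^{-\sum_kX_k}\big]=\Big(1-2\mu_{ij}\big(p-\tfrac12\big)^2\Big)^m\le e^{-2m\mu_{ij}(p-1/2)^2}.\qquad\square$$

### Proof of Theorem 4

By Lemma 1 (part 2) and a union bound, the event

$$\widehat P_{ji}>\widehat P_{ij}\quad\text{whenever } i\succ j \tag{5}$$

fails with probability at most $\binom n2e^{-2m\mu_{\min}\gamma^2}\le\delta$. Assume that (5) holds, and let $\mathbf s$ be the consistent vector supplied by GLN.

No $P_{ij}$ equals $\frac12$, so each pair has $i\succ j$ or $j\succ i$. By (5), every pair therefore occurs in $S$, and $z_{ij}=\operatorname{sign}(s_i-s_j)\ne0$ for all $i<j$. Lemma 1 (part 1) now gives $\boldsymbol\beta$ with

$$z_{ij}\,\boldsymbol\beta^\top\mathbf v_{ij}=|s_i-s_j|>0\qquad\text{for all } i<j.$$

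So $S_{\widehat{\mathbf P}}$ is separable and the algorithm trains the hard-margin SVM, whose constraints give

$$z_{ij}(\widehat f_i-\widehat f_j)=z_{ij}\,\widehat{\boldsymbol\alpha}^\top\mathbf v_{ij}>0\qquad\text{for all } i<j.$$

Thus $\widehat{\mathbf f}$ orders the items as $\mathbf s$ does, and $\widehat\sigma$ is optimal by (2). $\square$

### Proof of Corollary 5

Since $\mu_{\min}\le1$, the second term in (4) exceeds the right-hand side of (3). Apply Theorem 4. $\square$

### Proof of Proposition 6

By the inequality of Hoeffding (1963), the mean of $N$ independent Bernoulli($p$) variables differs from $p$ by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Fix a pair and condition on its number of occurrences $N\sim\mathrm{Binomial}(m,\mu_{ij})$. The bound exceeds $1$ when $N=0$, so

$$\Pr\big(N=0\text{ or }|\widehat P_{ij}-P_{ij}|>\eta\big)\le2\,\mathbf E\big[e^{-2N\eta^2}\big]=2\big(1-\mu_{ij}(1-e^{-2\eta^2})\big)^m\le2e^{-m\mu_{\min}\eta^2/2}.$$

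The last step uses $1-e^{-2x}\ge x/2$ on $[0,1]$. By a union bound, with probability at least $1-\delta$ every pair occurs and all entries of $\widehat{\mathbf P}-\mathbf P$ are at most $\eta$ in absolute value. We work on this event. In Parts 1 and 2, all off-diagonal entries of $\widehat{\mathbf P}$ are then at least $P_{\min}/2$.

*Part 1.* We use the standard contraction argument (see Seneta, 1988). The empirical chain $\widehat{\mathbf Q}$ has positive entries, so it is irreducible and aperiodic. The row vector $\mathbf d=\widehat{\boldsymbol\pi}-\boldsymbol\pi$ satisfies $\mathbf d\mathbf J=\mathbf 0$, so stationarity gives

$$\mathbf d=\mathbf d\big(\mathbf Q-\tfrac{P_{\min}}n\mathbf J\big)+\widehat{\boldsymbol\pi}\big(\widehat{\mathbf Q}-\mathbf Q\big).$$

The first matrix in parentheses is nonnegative, since $Q_{ii}\ge1/n$, and has row sums $1-P_{\min}$. Each row of the second has $L_1$ norm at most $2\eta$. Hence $\|\mathbf d\|_1\le(1-P_{\min})\|\mathbf d\|_1+2\eta$, and so $\|\mathbf d\|_2\le\|\mathbf d\|_1\le2\eta/P_{\min}$.

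*Part 2.* The normal equations give $\ell_i=\frac1n\sum_{k\ne i}(\ln P_{ki}-\ln P_{ik})$, and likewise for $\widehat\ell_i$. The bound follows because $\ln$ is $(2/P_{\min})$-Lipschitz on $[P_{\min}/2,1]$.

*Part 3.* Each $\widehat b_i-b_i$ is an average of entries of $\widehat{\mathbf P}-\mathbf P$.

*Part 4.* This observation is classical (Zermelo, 1929; Ford, 1957). Since every pair occurs, the first-order conditions read $n\widehat b_i+\frac12=g(\widehat\theta_i)$ for all $i$, where $g(t)=\sum_{k=1}^ne^t/(e^t+e^{\widehat\theta_k})$. The function $g$ is strictly increasing, so $\widehat{\boldsymbol\theta}$ and $\widehat{\mathbf b}$ induce the same order. $\square$
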